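# A short proof of the convergence rates of a positive definite covariance estimator

Claude

*Autonomous unpublished manuscript*

## Summary

We give a short proof of the convergence rates of Rothman (2012) for the lasso-penalized covariance estimator with a logarithmic barrier. The optimality equation is read backwards to produce an input from which the estimator returns the population correlation matrix exactly. One identity then bounds the error by the distance from that input to the sample correlation matrix. The objective function is never expanded, and no concentration theorem for sample correlations is needed. Both norms and both tail conditions are covered, with fixed tuning constants and no restriction on the number of nonzero entries.

*Some key words*: Barrier function; Convergence rate; Correlation matrix; Proximal map; Sparsity.

## 1. Introduction

Thresholding a sample covariance matrix makes it sparse but can make it indefinite. Rothman (2012) removed this defect by adding a logarithmic barrier to the criterion that defines soft thresholding. His main result, Theorem 1 of that paper, gives convergence rates under sub-Gaussian tails, and his Theorem 2 is its counterpart under a moment condition. This note concerns the proofs of these two theorems.

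We write $\|M\|_F$ and $\|M\|$ for the Frobenius and spectral norms of a square matrix $M=(m_{ij})$, $|M|$ for its determinant, and $|M|_1=\sum_{i,j}|m_{ij}|$. Its diagonal and off-diagonal parts are $M^+$ and $M^-$. The notation $M\succ0$ is reserved for symmetric positive definite matrices. For real $x$, put $x_+=\max(x,0)$.

Rothman's proof follows Rothman et al. (2008). It shows that the objective function is larger on a small sphere around the true matrix than at the centre, by treating the loss, the barrier and the penalty separately. It then imports tail bounds for sample correlations and an argument for returning to the covariance scale. Later work has largely studied modified estimators. Xue et al. (2012), Liu et al. (2014), Cui et al. (2016) and Wen et al. (2016) use an eigenvalue constraint instead of the barrier, while Wei & Zhao (2023) combine the barrier with nonconvex penalties. An eigenvalue constraint permits a shortcut, since the estimator equals a thresholding estimator whenever the constraint is inactive. A barrier is never inactive.

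Our starting point is that proximal maps do not increase distances (Moreau, 1965). The closest earlier argument is Lemma 4.2 of Oymak & Hassibi (2013), which bounds the error of a denoiser with a finite convex penalty and a closed convex constraint by a distance to a subdifferential. The first half of our Lemma A1 is their argument adapted to the barrier. Monotonicity of subgradients also underlies the oracle inequality of Koltchinskii et al. (2011), which Rigollet & Tsybakov (2012) applied to covariance thresholding without a barrier. We measure noise by its squared excess over the threshold, as in the risk calculations of Donoho & Johnstone (1994).

We claim none of these principles as new. Our contribution is to combine them with a deterministic bound for sample correlations, so that each of Rothman's theorems reduces to one moment calculation for a scalar sample mean.

## 2. The estimator and its convergence rates

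### 2·1. *Methodology*

Let $X=(X_{(1)},\ldots,X_{(p)})^{\mathrm T}$, with $p\geqslant2$, have mean zero, covariance matrix $\Sigma_0$ and correlation matrix $\Theta_0$. From $n$ independent copies of $X$, form the sample covariance matrix $S$ and the sample correlation matrix $R$. We take $S$ to be centred, with divisor $n$. The proofs also apply without centring, and the divisor $n-1$ only multiplies the covariance estimator by a harmless factor $1+O(n^{-1})$. Should a sample variance vanish, the corresponding row and column of $R$ are taken from the identity matrix.

For $\lambda>0$ and $\tau>0$, Rothman's estimators are

$$
\hat\Theta_\lambda=\underset{\Theta\succ0}{\operatorname{argmin}}\,\bigl(\|\Theta-R\|_F^2/2-\tau\log|\Theta|+\lambda|\Theta^-|_1\bigr),\qquad
\hat\Sigma_\lambda=(S^+)^{1/2}\hat\Theta_\lambda(S^+)^{1/2}. \tag{1}
$$

The minimizer exists and is unique, because the objective is strictly convex and diverges at infinity and at the boundary of the cone.

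Call a symmetric matrix $\Gamma$ a sign matrix of $\Theta$ if its diagonal is zero, its entries lie in $[-1,1]$, and $\gamma_{ij}=\operatorname{sign}(\theta_{ij})$ whenever $i\ne j$ and $\theta_{ij}\neq0$. The feasible set in (1) is open. Taking one-sided derivatives in each diagonal entry and each symmetric pair of entries therefore gives the usual optimality equation

$$
R=\hat\Theta_\lambda-\tau\hat\Theta_\lambda^{-1}+\lambda\hat\Gamma, \tag{2}
$$

where $\hat\Gamma$ is a sign matrix of $\hat\Theta_\lambda$.

Equation (2) is hard to solve for the output, but it gives the input explicitly. In particular, for any sign matrix $\Gamma$ of $\Theta_0$, the input

$$
Q=\Theta_0-\tau\Theta_0^{-1}+\lambda\Gamma \tag{3}
$$

would produce the output $\Theta_0$. Subtracting (3) from (2) will show that $\|\hat\Theta_\lambda-\Theta_0\|_F\leqslant\|R-Q\|_F$. Wherever $\Theta_0$ has a zero, the entry of $\Gamma$ is free and can absorb noise of size up to $\lambda$. This is why the error depends on the number of nonzero entries rather than on $p^2$.

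### 2·2. *Asymptotic analysis*

Suppose that exactly $s$ off-diagonal entries of $\Sigma_0$ are nonzero. Limits are taken as $n\to\infty$. The distribution of $X$, and with it $p$ and $s$, may change with $n$, but the constants in the assumptions may not. The assumptions are those of Rothman (2012), and all proofs are in the Appendix.

*Assumption* 1. The eigenvalues of $\Sigma_0$ lie in a fixed interval $[\kappa_1,\kappa_2]\subset(0,\infty)$.

*Assumption* 2. There are constants $t_0>0$ and $C_1$ such that $\max_jE\{\exp(tX_{(j)}^2)\}\leqslant C_1$ whenever $0<|t|<t_0$.

**Theorem 1.** *Under Assumptions 1 and 2, take $\lambda=K_1(n^{-1}\log p)^{1/2}$ with $K_1$ a large enough constant, and take $\tau=O\{(n^{-1}s\log p)^{1/2}\|\Theta_0^{-1}\|_F^{-1}\}$. If $\log p=o(n)$, then*

$$
\text{(i)}\ \ \|\hat\Theta_\lambda-\Theta_0\|_F=O_P\{(n^{-1}s\log p)^{1/2}\},\qquad
\text{(ii)}\ \ \|\hat\Sigma_\lambda-\Sigma_0\|=O_P[\{n^{-1}(s+1)\log p\}^{1/2}].
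$$

For heavier tails, the exponential moment is replaced by a polynomial one.

*Assumption* 3. There are constants $\alpha\geqslant2$ and $C_2$ such that $\max_jE(|X_{(j)}|^{2\alpha})\leqslant C_2$.

**Theorem 2.** *Under Assumptions 1 and 3, take $\lambda=K_2(n^{-1}p^{4/\alpha})^{1/2}$ with $K_2$ any positive constant, and take $\tau=O\{(n^{-1}sp^{4/\alpha})^{1/2}\|\Theta_0^{-1}\|_F^{-1}\}$. If $p^{4/\alpha}=O(n)$, then*

$$
\text{(i)}\ \ \|\hat\Theta_\lambda-\Theta_0\|_F=O_P\{(n^{-1}sp^{4/\alpha})^{1/2}\},\qquad
\text{(ii)}\ \ \|\hat\Sigma_\lambda-\Sigma_0\|=O_P[\{n^{-1}(s+1)p^{4/\alpha}\}^{1/2}].
$$

These statements contain Rothman's, which assume the stronger conditions $(s+1)\log p=o(n)$ and $(s+1)p^{4/\alpha}=o(n)$. Here $K_1$ and $K_2$ stay fixed and $p$ need not diverge. The original argument makes the exceptional probability small by increasing $K_2$, and likewise $K_1$ when $p$ is bounded.

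Since $\tau>0$, the condition on $\tau$ in either theorem forces $s\geqslant1$ for large $n$. The following remark recovers the probability bounds in the original proofs and covers the limiting case $s=\tau=0$.

*Remark* 1. The inequality $\|\hat\Theta_\lambda-\Theta_0\|_F\leqslant2\lambda s^{1/2}+\tau\|\Theta_0^{-1}\|_F$ fails with probability $O(p^{2+C_3-K_1/4})$ in the setting of Theorem 1, and $O(K_2^{-\alpha})$ in that of Theorem 2. Neither $C_3$ nor the implied constants depend on $K_1$ or $K_2$. These bounds and conclusions (ii) also hold for $\tau=0$ and any $s\geqslant0$, if (1) is then minimized over all symmetric matrices.

The simplification has two parts. First, the single identity (A2) replaces the localization to a sphere, the Taylor expansion of the log-determinant, the eigenvalue bound for its Kronecker product remainder, and the $\ell_1$ estimates for the noise and the penalty. The familiar alternative of comparing objective values at $\hat\Theta_\lambda$ and $\Theta_0$ also avoids the sphere, but must still estimate the increments of the loss, the barrier and the penalty. Second, the inequalities (A1) and (A4) hold for every sample. There is thus no event on which the error must first be shown to be small, and no large deviation theory for ratios. Theorem 1 is proved from first principles, and Theorem 2 uses one classical moment inequality.

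## Appendix

### *Proofs of the main results*

The first lemma is deterministic and contains everything we need about the optimization problem.

**Lemma A1.** *If $\Theta_0\succ0$, then for all $\lambda>0$ and $\tau>0$,*

$$
\|\hat\Theta_\lambda-\Theta_0\|_F\leqslant2\lambda s^{1/2}+\tau\|\Theta_0^{-1}\|_F+\Bigl\{\sum_{i\ne j}(|r_{ij}-\theta_{0ij}|-\lambda)_+^2\Bigr\}^{1/2}. \tag{A1}
$$

*Proof.* Put $\Delta=\hat\Theta_\lambda-\Theta_0$. Subtracting (3) from (2) and using $\Theta_0^{-1}-\hat\Theta_\lambda^{-1}=\Theta_0^{-1}\Delta\hat\Theta_\lambda^{-1}$ gives

$$
\operatorname{tr}\{(R-Q)\Delta\}=\|\Delta\|_F^2+\tau\|\Theta_0^{-1/2}\Delta\hat\Theta_\lambda^{-1/2}\|_F^2+\lambda\sum_{i\ne j}(\hat\gamma_{ij}-\gamma_{ij})(\hat\theta_{ij}-\theta_{0ij}). \tag{A2}
$$

Every term of the sum is nonnegative, because the sign is nondecreasing. By the Cauchy–Schwarz inequality,

$$
\|\Delta\|_F\leqslant\|R-Q\|_F\leqslant\|R-\Theta_0-\lambda\Gamma\|_F+\tau\|\Theta_0^{-1}\|_F .
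$$

Where $\theta_{0ij}=0$, choose $\lambda\gamma_{ij}$ to be the point of $[-\lambda,\lambda]$ nearest to $r_{ij}$. At those positions, the entry of $R-\Theta_0-\lambda\Gamma$ has absolute value $(|r_{ij}-\theta_{0ij}|-\lambda)_+$. At the other $s$ off-diagonal positions, its absolute value is at most this expression plus $2\lambda$, and on the diagonal it is zero. The triangle inequality gives (A1). □

The second lemma passes from correlations to ordinary sample means. Standardize by $Y_j=X_{(j)}/\sigma_{0jj}^{1/2}$, and adjoin $Y_0=1$ to account for centring. For $0\leqslant k,l\leqslant p$, let $z_{kl}$ be the sample mean of the $n$ copies of $\xi_{kl}=Y_kY_l-E(Y_kY_l)$.

**Lemma A2.** *Let Assumption 1 hold, let $\lambda=O(1)$, and suppose that*

$$
\max_{k,l}E\{(4|z_{kl}|-\lambda)_+^2\}=O(\lambda^2/p^2). \tag{A3}
$$

*Then $\|\hat\Theta_\lambda-\Theta_0\|_F$ and $\|\hat\Sigma_\lambda-\Sigma_0\|$ are both $O_P\{\lambda(s+1)^{1/2}+\tau\|\Theta_0^{-1}\|_F\}$.*

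*Proof.* The sample covariance matrix $W$ of $(Y_1,\ldots,Y_p)$ satisfies $w_{ij}-\theta_{0ij}=z_{ij}-z_{0i}z_{0j}$. Let $a_{ij}$ be the largest $|z_{kl}|$ with $k,l\in\{0,i,j\}$. We have $w_{ij}=r_{ij}g$, where $|r_{ij}|\leqslant1$ and $g=(w_{ii}w_{jj})^{1/2}$ lies between $w_{ii}$ and $w_{jj}$. Hence

$$
|r_{ij}-\theta_{0ij}|\leqslant\min(2,\,|1-g|+|w_{ij}-\theta_{0ij}|)\leqslant2\min(1,\,a_{ij}+a_{ij}^2)\leqslant4a_{ij}. \tag{A4}
$$

The last term of (A1) is therefore at most $V$, where $V^2=\sum_{i,j=1}^p(4a_{ij}-\lambda)_+^2$. Each $a_{ij}$ is a maximum of at most nine terms, so (A3) gives $E(V^2)=O(\lambda^2)$. Thus $V=O_P(\lambda)$, which proves the first claim.

It remains to rescale, as in Rothman et al. (2008). Put $D=(W^+)^{1/2}$. Since $4a_{jj}\leqslant\lambda+V$ for every $j$ and $\lambda=O(1)$,

$$
\|D-I\|\leqslant\max_j|w_{jj}-1|\leqslant\max_j(a_{jj}+a_{jj}^2)=O_P(\lambda),
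$$

and in particular $\|D\|=O_P(1)$. From $(S^+)^{1/2}=D(\Sigma_0^+)^{1/2}$ we obtain

$$
\hat\Sigma_\lambda-\Sigma_0=(S^+)^{1/2}\Delta(S^+)^{1/2}+(D-I)\Sigma_0D+\Sigma_0(D-I).
$$

The spectral norm of the right side is at most $\kappa_2\{\|D\|^2\|\Delta\|_F+(\|D\|+1)\|D-I\|\}$, which proves the second claim. □

In both theorems $\lambda=O(1)$, $\tau\|\Theta_0^{-1}\|_F=O(\lambda s^{1/2})$ and, for large $n$, $s+1\leqslant2s$. It therefore suffices to verify (A3). Fix $k$ and $l$, and write $\xi=\xi_{kl}$ and $z=z_{kl}$. We shall use

$$
|\xi|\leqslant1+\max(Y_k^2,Y_l^2),\qquad Y_j^2\leqslant X_{(j)}^2/\kappa_1\quad(j=1,\ldots,p). \tag{A5}
$$

The constants $C_3$ and $C_4$ below depend only on those in the assumptions.

*Proof of Theorem* 1. Let $c=\kappa_1t_0/4$. By (A5) and Assumption 2, $E(e^{2c|\xi|})$ is uniformly bounded. The inequality $x_+^2\leqslant e^x$ then gives $E(\xi^2e^{c|\xi|})\leqslant c^{-2}E(e^{2c|\xi|})\leqslant C_3$. Put $t=(n^{-1}\log p)^{1/2}$, which is at most $c$ for large $n$. Since $E(\xi)=0$ and $e^x\leqslant1+x+x^2e^{|x|}$, we have the standard bound

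$$
E(e^{\pm ntz})\leqslant(1+C_3t^2)^n\leqslant p^{C_3}. \tag{A6}
$$

Apply $x_+^2\leqslant e^x$ again, with $x=nt(|z|-\lambda/4)$. As $nt\lambda=K_1\log p$,

$$
E\{(4|z|-\lambda)_+^2\}\leqslant\frac{16}{n^2t^2}\,e^{-nt\lambda/4}E(e^{nt|z|})\leqslant\frac{32\,p^{C_3-K_1/4}}{n\log p}.
$$

For $K_1\geqslant4C_3+8$ and $p\geqslant2$, the right side is $O(\lambda^2/p^2)$, as required. □

*Proof of Theorem* 2. The inequality of Marcinkiewicz & Zygmund (1937) states that independent mean-zero variables $U_1,\ldots,U_n$ with finite $\alpha$th moments satisfy $E(|\sum_mU_m|^\alpha)\leqslant B_\alpha E\{(\sum_mU_m^2)^{\alpha/2}\}$, where $B_\alpha$ depends only on $\alpha$. Together with Jensen's inequality, (A5) and Assumption 3, it gives

$$
E(|4z|^\alpha)\leqslant4^\alpha B_\alpha n^{-\alpha/2}E(|\xi|^\alpha)\leqslant C_4n^{-\alpha/2}=C_4K_2^{-\alpha}\lambda^\alpha/p^2. \tag{A7}
$$

Now (A3) follows from $(x-\lambda)_+^2\leqslant\lambda^{2-\alpha}x^\alpha$, valid for $x\geqslant0$ and $\alpha\geqslant2$. □

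*Proof of Remark* 1. By (A4), the last term of (A1) vanishes unless $4|z_{kl}|>\lambda$ for one of the $(p+1)^2$ pairs $(k,l)$. By Markov's inequality, each such event has probability at most $2p^{C_3-K_1/4}$ under (A6), and at most $C_4K_2^{-\alpha}p^{-2}$ under (A7). Summing over the pairs gives the two bounds. When $\tau=0$, delete the terms containing $\tau$ from (2), (3) and (A2). The proofs of Lemmas A1 and A2 are otherwise unchanged, and neither requires $s\geqslant1$. □
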